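\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\LL}{\mathcal L}
\newcommand{\conj}[1]{\overline{#1}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{ques}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Sampling algebraic varieties two dimensions at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the sampling theorem of Cifuentes and Parrilo:
on an irreducible complex variety, a member of a $D$-dimensional space of real
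polynomials is determined by its values at $\lceil D/2\rceil$ generic complex
points. This theorem justifies the use of samples in sum of squares programs.
The proof rests on one observation, that two functions which are independent
over $\R$ take values independent over $\R$ at some point. We derive this
directly from the Nullstellensatz, and the rest is linear algebra.
\end{abstract}

\maketitle

\section{Introduction}

Let $\V\subseteq\C^n$ be a variety defined by real equations, and let
$p\in\R[x]:=\R[x_1,\dots,x_n]$. One way to prove that $p\ge 0$ on $\V\cap\R^n$
is to exhibit a sum of squares (SOS) $F\in\R[x]$ with
\begin{align}\label{eq:identity}
  p(z)=F(z)\quad\text{for all } z\in\V .
\end{align}
Cifuentes and Parrilo~\cite{CP} look for $F$, of bounded degree, by
imposing~\eqref{eq:identity} only at finitely many samples. The difference
$p-F$ lies in a known finite dimensional subspace of $\R[\V]$, the ring of
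functions on $\V$ given by real polynomials. Their method is therefore sound
when the samples detect every nonzero member of this subspace.

\begin{defn}
Let $\LL\subseteq\R[\V]$ be a linear subspace of finite dimension $D$, and let
$Z=(z_1,\dots,z_S)\in\V^S$. The pair $(\LL,Z)$ is \emph{poised} if the
$\R$-linear map
\[
  \phi_Z:\LL\to\C^S\cong\R^{2S},\qquad f\mapsto(f(z_1),\dots,f(z_S))
\]
is injective.
\end{defn}

Counting real dimensions shows that poisedness requires $S\ge D/2$.

\begin{ques}
Are $S\ge D/2$ generic samples always enough?
\end{ques}

The main theorem of Cifuentes and Parrilo \cite[Theorem~5]{CP} says that they
are, provided that $\V=\W\cup\conj{\W}$ with $\W$ irreducible. Here the bar
denotes complex conjugation. Our purpose is to give a simpler proof of it.

\subsection*{Contributions}
\begin{itemize}
\item We prove the theorem for every irreducible $\W$ and every $\LL$. One
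argument covers $\W=\conj\W$ and $\W\neq\conj\W$, and $\W$ may be singular,
a single point, or without real points.
\item The original proof treats the real and imaginary parts of a sample in two
alternating inductive steps, and follows a kernel vector that depends rationally
on the samples. We use a single inductive step, in which the earlier samples are
fixed points. Genericity enters only once, at the end.
\item The original proof ends by asserting that a certain equation on the
samples is nontrivial. Our only lemma is the fact needed there
(see Appendix~\ref{s:original}), and we prove it in full.
\end{itemize}

\subsection*{Related work}

Samples were introduced into SOS programming by L\"ofberg and
Parrilo~\cite{LP}, for $\V=\C^n$. The extension to varieties, the notion of
genericity used below, and the statements in Section~\ref{s:all} come
from~\cite{CP}, as does the plan of raising the rank sample by sample.
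Nezvadovitz and Rosen~\cite{NR}, working with real varieties, have since carried
the method over to sparse and semialgebraic problems. We know of no proof of the
full theorem in the literature other than that of~\cite{CP}.

When each point is asked to impose only \emph{one} condition, the analogous
statement is classical: one adds points so as to keep a determinant nonzero.
See~\cite{DSV} for a version with analytic functions. That argument gives $D$
samples, so the issue here is the factor of two. For an irreducible variety
defined over $\R$, Ballico~\cite{Ballico} shows that the conjugation invariant
sets of a given even size are Zariski dense among all sets of that size. This
offers another route to the factor of two when $\W=\conj\W$, but it does not
address $\W\ne\conj\W$.

The ingredients of our proof are also classical. Lemma~\ref{thm:one} is a form
of the familiar principle that a nonconstant holomorphic function cannot be real
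valued. We prove it with Amitsur's device~\cite{Amitsur} of playing uncountably
many inverses $(h-t)^{-1}$ against a space of countable dimension, which is well
known from short proofs of the Nullstellensatz over~$\C$. What we add is the
reduction of the sampling theorem to this principle.

\subsection*{Proof outline}
There are three steps.
\begin{enumerate}[(i)]
\item\label{i:one} \textit{One sample:} On a space of real dimension at least
two, some point imposes two independent real conditions.
\item\label{i:tuple} \textit{One tuple:} Applying~\ref{i:one} repeatedly to the
kernel of $\phi_Z$ produces one poised tuple.
\item\label{i:generic} \textit{Generic tuples:} A minor of $\phi_Z$ that is
nonzero at this tuple certifies genericity.
\end{enumerate}
After fixing notation in Section~\ref{s:prelim}, we carry out~\ref{i:one} in
Section~\ref{s:one} and the other two steps in Section~\ref{s:all}.
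Two small examples follow in Section~\ref{s:examples}.

\section{Preliminaries}\label{s:prelim}

\subsection{Polynomial functions}

Let $\W\subseteq\C^n$ be an irreducible variety, and let $\C[\W]$ be the ring of
functions on $\W$ given by complex polynomials. Irreducibility means that
$\C[\W]$ is an integral domain. We write $\C(\W)$ for its field of fractions.

The only theorem of algebraic geometry that we use is Hilbert's
\emph{Nullstellensatz} \cite[Ch.~4, \S1]{CLO}: if $a,g\in\C[\W]$ and $g$
vanishes at every zero of $a$ in $\W$, then $g^m=ab$ for some $m\in\N$ and
$b\in\C[\W]$.

Let $\V=\W\cup\conj\W$. A real polynomial satisfies $f(\conj z)=\conj{f(z)}$, so
if it vanishes on $\W$ then it vanishes on $\V$. Restriction to $\W$ therefore
identifies $\R[\V]$ with a real subspace of $\C[\W]$.

\subsection{Generic samples}

We use the notion of genericity of \cite[Definition~5.1]{CP}.

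\begin{defn}\label{d:generic}
A property of tuples $Z\in\W^S$ holds \emph{c-generically} if there is a complex
polynomial $q(Z,\conj Z)$, in the coordinates of the samples and their
conjugates, which is nonzero at some tuple of $\W^S$ and such that the property
holds at every tuple of $\W^S$ where $q$ is nonzero.

For tuples $Z_1,\dots,Z_k$ on several irreducible varieties, one asks for such a
polynomial $q_j(Z_j,\conj{Z_j})$ on each, and the property must hold wherever
all the $q_j$ are nonzero.
\end{defn}

\section{Choosing one sample}\label{s:one}

A complex number carries two real coordinates. The next lemma finds a point at
which both of them are useful.

\begin{lem}\label{thm:one}
Let $\W\subseteq\C^n$ be an irreducible variety. If $f,g\in\C[\W]$ are linearly
independent over $\R$, then so are the numbers $f(z),g(z)\in\C$ for some
$z\in\W$.
\end{lem}

\begin{proof}
Suppose not, and put $h:=f/g\in\C(\W)$. Let $t\in\C\setminus\R$. At every zero
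$z$ of $f-tg$ we have $g(z)=0$, since otherwise $g(z)$ and $f(z)=t\,g(z)$ would
be independent over $\R$. By the Nullstellensatz, $g^m=(f-tg)\,b$ for some
$m\in\N$ and $b\in\C[\W]$ depending on $t$. As $g^m\neq0$, we get
\begin{align}\label{eq:inverse}
  h\neq t\qquad\text{and}\qquad \frac1{h-t}=\frac{bg}{g^m}.
\end{align}
All these inverses lie in the complex span of the countably many fractions
$x^\alpha/g^m$, where $\alpha\in\N^n$ and $m\in\N$. Since there are uncountably
many $t$, there is a linear relation
\[
  \frac{c_1}{h-t_1}+\dots+\frac{c_k}{h-t_k}=0
\]
with $k\ge1$, distinct $t_j$ and nonzero $c_j\in\C$. Thus $h$ is a root of
$P(T):=\sum_j c_j\prod_{l\neq j}(T-t_l)$, which is a nonzero polynomial because
$P(t_1)\neq0$. As $P$ splits over $\C$ and $\C(\W)$ is a field, $h$ is a complex
constant. By~\eqref{eq:inverse} this constant is real, contradicting the
independence of $f$ and~$g$.
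\end{proof}

\section{Choosing all the samples}\label{s:all}

We can now answer the question from the introduction. It costs nothing extra to
find the generic rank of $\phi_Z$ for every $S$. In this section dimensions and
ranks are over $\R$, unless stated otherwise.

\subsection{One component}

\begin{thm}[Cifuentes and Parrilo]\label{thm:main}
Suppose that $\V=\W\cup\conj\W$, where $\W\subseteq\C^n$ is an irreducible
variety, and that $\LL\subseteq\R[\V]$ is a subspace of dimension $D$. For every
$S\ge0$, a c-generic $Z\in\W^S$ satisfies
\begin{align}\label{eq:rank}
  \rank\phi_Z=\min(D,2S).
\end{align}
In particular, if $S\ge D/2$ then $(\LL,Z)$ is c-generically poised.
\end{thm}

\begin{proof}
View $\LL$ inside $\C[\W]$, and write $r:=\min(D,2S)$. We first find one tuple
satisfying~\eqref{eq:rank}, by induction on $S$, starting from the empty tuple.
Suppose that $Z\in\W^S$ satisfies~\eqref{eq:rank}, and let $K:=\ker\phi_Z$, so
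that $\dim K=D-r$. Appending a point $z$ raises the rank by the dimension of
$\{f(z):f\in K\}\subseteq\C$. We can make this dimension equal to
$\min(\dim K,2)$. Indeed, if $\dim K\ge2$, apply Lemma~\ref{thm:one} to two
independent members of $K$; if $\dim K=1$, take a point where a generator of $K$
is nonzero; if $K=0$, take any point. The new rank is
$r+\min(D-r,2)=\min(D,2S+2)$, which completes the induction.

Now fix a basis $v_1,\dots,v_D$ of $\LL$. The matrix of $\phi_Z$ has entries
$\Re v_j(z_s)$ and $\Im v_j(z_s)$, which are polynomials in $(Z,\conj Z)$. Let
$q$ be an $r\times r$ minor that is nonzero at the tuple just found ($q=1$ if
$r=0$). Wherever $q\neq0$ the rank is at least $r$, and the size of the matrix
allows no more. Hence~\eqref{eq:rank} holds c-generically.
\end{proof}

The proof of the sampling theorem is now complete. The rest of this section
recovers the two consequences drawn from it in \cite[Corollaries~6 and~7]{CP}.

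\subsection{Knowing when to stop}

In practice $D$ is unknown, but $\rank\phi_Z$ can be computed. If $U$ is the
matrix of values of a spanning set of $\LL$, with one column per sample, then
$\rank\phi_Z$ is the rank of $[\,\Re U\,|\,\Im U\,]$. By column operations it is
also the complex rank of $[\,U\,|\,\conj U\,]$, called the \emph{empirical
dimension} in~\cite{CP}.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, let $Z\in\W^S$ be c-generic. If
$\rank\phi_Z<2S$, then $(\LL,Z)$ is poised.
\end{cor}

\begin{proof}
By~\eqref{eq:rank}, a rank smaller than $2S$ equals $D$.
\end{proof}

\subsection{Several components}

\begin{cor}
Let $\W_1,\dots,\W_k\subseteq\C^n$ be irreducible varieties, let
$\V_j:=\W_j\cup\conj{\W_j}$, and let $\V:=\bigcup_j\V_j$. Let
$\LL\subseteq\R[\V]$ have dimension $D$, and let $Z=(Z_1,\dots,Z_k)$, where each
$Z_j$ consists of at least $D/2$ samples of $\W_j$. Then $(\LL,Z)$ is
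c-generically poised.
\end{cor}

\begin{proof}
The restriction of $\LL$ to $\V_j$ has dimension at most $D$. Let $q_j$ be the
polynomial that Theorem~\ref{thm:main} provides for it. Wherever all the $q_j$
are nonzero, a member of $\LL$ that vanishes on $Z$ vanishes on every $\V_j$,
and so is zero.
\end{proof}

\section{Examples}\label{s:examples}

The first example runs the construction on a variety with no real points. The
second shows what goes wrong without irreducibility.

\begin{exmp}[Conjugate lines]
Let $\W=\{(w,i):w\in\C\}$, so that $\V$ is defined by $x_2^2+1=0$. Let $\LL$ be
spanned by $1,x_2,x_1,x_1^2$, which restrict to $1,i,w,w^2$ on $\W$. The first
two functions are proportional over $\C$ but independent over $\R$, a situation
that Lemma~\ref{thm:one} allows. Any first sample $w_1$ leaves the kernel spanned
by $w-w_1$ and $w^2-w_1^2$. The values of these functions at $w_2$ are
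independent over $\R$ exactly when
\[
  q:=|w_2-w_1|^2\,\Im(w_1+w_2)\neq0 .
\]
The zeros of $q$ are Zariski dense in $\C^2$, so the conjugates cannot be dropped
from Definition~\ref{d:generic}.
\end{exmp}

\begin{exmp}[Coordinate axes]\label{e:axes}
On the reducible variety $x_1x_2=0$, the functions $f=x_1$ and $g=x_2$ are
independent, yet one of them vanishes at every point. The conclusion of
Lemma~\ref{thm:one} fails, and no single sample is poised for their span.
\end{exmp}

\appendix
\section{The original argument}\label{s:original}

For comparison, we recall the proof in \cite[\S5.3]{CP}. Nothing above depends
on it. With $v=(v_1,\dots,v_D)^T$, it appends the columns $\Im v(z_s)$ and
$\Re v(z_s)$ to a matrix in two separate steps, and writes out the second.
In that step a vector $\mu$ annihilating the previous columns is expressed as a
rational function of the samples and their conjugates. If the rank fails to grow,
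then $\mu^T\Re v(z_s)=0$, and this is taken to be a nontrivial equation on the
samples.

Since $\mu$ itself depends on $z_s$, nontriviality does not follow merely from
the independence of the $v_j$. For $v=(f,g)^T$ and a single sample $z$, the
equation reads
\[
  \Re f(z)\,\Im g(z)-\Im f(z)\,\Re g(z)=0 .
\]
It holds identically in Example~\ref{e:axes}, although $\Im v(z)\ne0$ at every
nonreal point there. That it cannot hold identically on an irreducible variety
is precisely Lemma~\ref{thm:one}. Once this is known, both columns can be added
at once, and the vector $\mu$ is no longer needed.

\end{document}
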